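# A Short Proof of the Sure Screening Property of Censored Rank Independence Screening

Claude

*Autonomous unpublished manuscript*

## Summary

Censored rank independence screening (Song et al., 2014) orders covariates by a version of Kendall's τ with Kaplan–Meier weights. The published proof of its sure screening property rests on an exponential inequality for the Kaplan–Meier process. In this paper, we give an elementary and self-contained proof. A convex-combination recursion controls the effect of estimating the weights, and two applications of the bounded differences inequality finish the argument. The resulting bound has explicit constants, holds for every sample size, and implies the published one. The original theorem also relies on an unbiasedness identity that does not follow from its listed conditions. We determine when this identity holds, show that the theorem can fail without it, and state our bound in a form that is valid in either case.

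**Some key words:** Bounded differences inequality; Kaplan–Meier weight; Rank independence screening; Self-consistency; Sure screening property.

## 1. Introduction

Gene expression studies of survival often record tens of thousands of covariates on a few hundred patients, so that most covariates must be discarded before a model is fitted. Following Fan & Lv (2008), a rule for doing this has the sure screening property if it keeps every active covariate with probability tending to one. Song et al. (2014) proposed a rule based on a censoring-weighted rank correlation. Their main result, their Theorem 1, is an exponential bound for this statistic together with the resulting sure screening property.

The difficulty is that the weights involve the reciprocal of a Kaplan–Meier estimator computed from the same data. Song et al. (2014) start from the inequality of Bitouzé et al. (1999), which is proved by the Duhamel equation and empirical process theory. They transfer it to inverse squares, and then combine it with the U-statistic inequality of Hoeffding (1963) in a three-term decomposition. Goldberg (2019) also uses the inequality of Bitouzé et al. (1999), to bound censoring-weighted averages. Cui & Papanicolaou (2026) obtain concentration of the Kaplan–Meier estimator at a fixed time through counting-process martingales. Each of these arguments bounds the error of an estimated survival curve, and each uses a positive lower bound on the probability of remaining at risk.

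Our starting point is instead an algebraic fact: the Kaplan–Meier weights conserve total mass. This is a form of the self-consistency and redistribution-to-the-right properties of Efron (1967). Its connection with inverse probability weighting is due to Robins & Rotnitzky (1992) and Satten & Datta (2001), and Strawderman & Baer (2024) give a unified account through Volterra equations. Neither this fact nor the comparison with a statistic that uses the true weights is new.

In this paper, we observe that the conservation equation is stable. The estimated weights solve it exactly, the true weights solve it up to an average of independent bounded variables, and the accumulated difference evolves by convex combinations. This simplifies the proof in three ways. First, no inequality for the Kaplan–Meier estimator is needed, and no hazards, product integrals or empirical process theory appear. Second, the equation is linear in the reciprocal weights, so there is no inversion step and no exceptional event on which a denominator is small. Third, the argument needs no minimum sample size and no lower bound on the risk set.

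## 2. Censored Rank Independence Screening

We use the setting of Song et al. (2014). Let $(X_i,T_i,C_i)$ $(i=1,\ldots,n;\ n\ge2)$ be independent copies of $(X,T,C)$. Here $X_i=(X_{1i},\ldots,X_{pi})'$ holds the covariates, $T$ is the failure time, and the censoring time $C$ is independent of $(X,T)$. One observes $X_i$, $V_i=T_i\wedge C_i$ and $\Delta_i=I(T_i\le C_i)$, where $\wedge$ denotes the minimum. Write $\mathcal M_\star$ for the set of indices of the covariates on which $\mathrm{pr}(T>t\mid X)$ depends, and $s$ for its size.

The Kaplan–Meier estimator of $S(t)=\mathrm{pr}(C\ge t)$ is

$$
\hat S(t)=\prod_{v<t}\frac{N(v)}{N(v)+L(v)}. \tag{1}
$$

The product is over the distinct observed censoring times, $L(v)$ is the number of subjects censored at $v$, and $N(v)$ is the number with $V_i>v$. Failures thus precede censorings at tied times, in agreement with the definition of $\Delta_i$. With $0/0=0$, the screening statistics and the selected set are

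$$
\hat\tau_k=\binom n2^{-1}\sum_{i<j}\frac{\Delta_j}{\hat S^2(V_j)}I(X_{ki}>X_{kj},V_i>V_j)-\frac14,
\qquad
\hat{\mathcal M}=\{k:|\hat\tau_k|\ge\gamma_n\}.
$$

Let $\tilde\tau_k$ be the same statistic with $S$ in place of $\hat S$, and put

$$
\tau_k^*=E(\tilde\tau_k),\qquad \tau_k=\mathrm{pr}(X_{k1}>X_{k2},T_1>T_2)-\frac14 .
$$

Song et al. (2014, §2) assert that

$$
\tau_k^*=\tau_k\qquad(k=1,\ldots,p), \tag{2}
$$

and they use this identity to centre the term $I_{k2}$ in their proof. We examine it in §4.

## 3. Sure Screening Property

The two conditions of Song et al. (2014) are as follows.

A. For some $\nu>0$, $\mathrm{pr}(C>\nu)=0$ and $\delta=\mathrm{pr}(C=\nu)>0$.

B. For some $c_0>0$ and $0<\kappa<1/2$, $|\tau_k|\ge c_0n^{-\kappa}$ for all $k\in\mathcal M_\star$.

**Theorem 1.** *Under Condition A, for every $n\ge2$, $x>0$ and nonempty $\mathcal B\subset\{1,\ldots,p\}$,*

$$
\mathrm{pr}\Big(\max_{k\in\mathcal B}|\hat\tau_k-\tau_k^*|>x\Big)\le 2(n+|\mathcal B|)\exp(-n\delta^4x^2/50).
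$$

Nothing is assumed about the distribution of $(X,T)$, and ties are allowed. Theorem 1 of Song et al. (2014) follows, with its restriction on $n$ removed. Their constants $c_5$ and $D$ serve only to state that restriction, and so they disappear. Write

$$
\epsilon_n=2.5n\exp(-c_1n)+4\exp(-c_4n^{1-2\kappa})+2.5n\exp(-c_2n^{1-2\kappa}).
$$

**Corollary 1.** *Suppose that Condition A and identity (2) hold, and let $c_6>0$ and $0<\kappa<1/2$. There are positive constants $c_1,c_2,c_4$, free of $n$ and $p$, such that for all $n\ge2$,*

$$
\mathrm{pr}\Big(\max_{1\le k\le p}|\hat\tau_k-\tau_k|>c_6n^{-\kappa}\Big)\le p\,\epsilon_n . \tag{3}
$$

*If Condition B also holds and $\gamma_n=c_7n^{-\kappa}$ with $c_7\le c_0/2$, the constants can be chosen so that, in addition,*

$$
\mathrm{pr}(\mathcal M_\star\subset\hat{\mathcal M})\ge1-s\,\epsilon_n . \tag{4}
$$

*Without (2), both statements hold with $\tau_k^*$ in place of $\tau_k$ in (3) and in Condition B.*

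One may take any $c_1>0$, with $c_2=c_4=\delta^4c_6^2/50$ for (3) and $c_2=c_4=\delta^4c_0^2/200$ for (4). The smaller of these two values serves for both. In particular, the left side of (3) tends to zero when $\log p=o(n^{1-2\kappa})$.

The constants do not depend on the distribution of $T$. By contrast, the step leading to (A4) in Song et al. (2014) needs the survival function of $T$ to be bounded away from zero at the observed times. Condition A does not ensure this, as the case of $T$ uniform on $(0,\nu)$ shows. Our proof covers that case as well.

## 4. The unbiasedness identity

It is known that censoring-weighted pairwise comparisons recover only a truncated concordance probability when follow-up is limited (Fine et al., 1998; Uno et al., 2011). The next result records what this means here. It explains why (2) is written out in Corollary 1, and it is not used in proving the results of §3.

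**Proposition 1.** *Suppose that Condition A holds.*

*(i) Let $\theta(t)=\mathrm{pr}(C>t)/S(t)$ for $t\le\nu$, and $\theta(t)=0$ for $t>\nu$. Then*

$$
\tau_k-\tau_k^*=E\big[I(X_{k1}>X_{k2},T_1>T_2)\{1-\theta(T_2)\}\big].
$$

*In particular, (2) holds if $\mathrm{pr}(T>\nu)=\mathrm{pr}(T=C)=0$.*

*(ii) For a fixed distribution of $(X,T,C)$, if (3) holds for all large $n$ with fixed positive constants, then (2) holds.*

*(iii) There is a distribution satisfying Conditions A and B for which, whatever the positive constants, both (3) and (4) fail for all large $n$.*

Thus the published theorem is false if it is read as a statement under Conditions A and B alone. Read together with the identity on which its authors rely, it is contained in Corollary 1. By (ii), no weaker assumption can replace that identity.

## 5. Discussion

The proof never shows that $1/\hat S$ is uniformly close to $1/S$. It bounds their difference multiplied by the size of the risk set. This suffices for a rank statistic, because a failure is compared only with subjects who are still at risk.

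The comparison of $\hat\tau_k$ with $\tilde\tau_k$ does not involve the covariates. The cost of estimating the weights is therefore paid once for all of them, which is why Theorem 1 has the factor $n+p$ where the published bound has $np$. We have not tried to optimize the constant $50$ or the power of $\delta$, and we do not treat censoring that depends on the covariates.

## Appendix

### Proof of the sure screening property

By Condition A, $S(t)\ge\delta$ for $t\le\nu$, and we may assume that every $V_i\le\nu$. Define

$$
R(t)=\frac1n\sum_{i=1}^n\frac{I(C_i\ge T_i\wedge t)}{S(T_i\wedge t)}-1\quad(t\le\nu),
\qquad
\rho=\max_{1\le j\le n}|R(T_j\wedge\nu)| .
$$

We use two lemmas. The first is the textbook bounded differences inequality, whose usual proof is included for completeness. The second is deterministic.

**Lemma 1** (McDiarmid, 1989). *Let $f$ be a measurable function of independent variables $Z_1,\ldots,Z_n$ that changes by at most $b/n$ when any one argument is changed. Then $\mathrm{pr}(|f-Ef|>z)\le2\exp(-2nz^2/b^2)$ for $z>0$.*

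**Lemma 2.** *Under Condition A, $\max_{1\le k\le p}|\hat\tau_k-\tilde\tau_k|\le8\rho/\delta$.*

*Proof of Lemma 1.* Given $Z_1,\ldots,Z_{i-1}$, the increment $E(f\mid Z_1,\ldots,Z_i)-E(f\mid Z_1,\ldots,Z_{i-1})$ has mean zero and, by independence, lies in an interval of length $b/n$. The second derivative of its conditional cumulant generating function is the variance of a distribution on that interval, so it is at most $b^2/(4n^2)$. Successive conditioning gives $E\exp\{\lambda(f-Ef)\}\le\exp\{\lambda^2b^2/(8n)\}$. Apply Markov's inequality with $\lambda=\pm4nz/b^2$. ∎

*Proof of Lemma 2.* If no failure is observed, then $\hat\tau_k=\tilde\tau_k$. Otherwise, let $t_1<\cdots<t_m$ be the distinct observed failure times. Let $d_r$ be the number of failures observed at $t_r$, and $y_r$ the number of subjects with $V_i\ge t_r$, so that $1\le d_r\le y_r\le n$.

Between failure times the product (1) telescopes, giving $\hat S(t_1)=y_1/n$ and $\hat S(t_{r+1})=\hat S(t_r)\,y_{r+1}/(y_r-d_r)$. The weights $\hat w_r=1/\hat S(t_r)$ therefore satisfy $y_1\hat w_1=n$ and $y_{r+1}\hat w_{r+1}=y_r\hat w_r-d_r\hat w_r$. Summing gives the conservation equation

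$$
\sum_{q<r}d_q\hat w_q+y_r\hat w_r=n\qquad(r=1,\ldots,m). \tag{A1}
$$

For the true weights $w_r=1/S(t_r)$, splitting the sum in $R(t_r)$ according to whether $T_i<t_r$ or $T_i\ge t_r$ gives

$$
\sum_{q<r}d_qw_q+y_rw_r=n+nR(t_r). \tag{A2}
$$

Put $u_r=w_r-\hat w_r$ and $D_r=\sum_{q<r}d_qu_q$. Subtracting (A1) from (A2) yields $y_ru_r=nR(t_r)-D_r$, and hence

$$
D_{r+1}=D_r+d_ru_r=\Big(1-\frac{d_r}{y_r}\Big)D_r+\frac{d_r}{y_r}\,nR(t_r).
$$

The right side is a convex combination. Since $D_1=0$ and $|R(t_r)|\le\rho$, induction gives $|D_r|\le n\rho$ for all $r$, and so

$$
y_r|u_r|\le2n\rho. \tag{A3}
$$

A subject who fails at $t_r$ is outlived in the data by at most $y_r-1\le(n-1)y_r/n$ others. Also $|w_r^2-\hat w_r^2|=|u_r|(w_r+\hat w_r)$. Thus, by (A3),

$$
|\hat\tau_k-\tilde\tau_k|\le\frac2{n^2}\sum_{r=1}^m d_r\,y_r|u_r|\,(w_r+\hat w_r)\le\frac{4\rho}n\sum_{r=1}^md_r(w_r+\hat w_r).
$$

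Finally, $\sum_rd_rw_r\le n/\delta$, while (A1) with $r=m$ gives $\sum_rd_r\hat w_r\le n\le n/\delta$. ∎

*Proof of Theorem 1.* Given $T_1,\ldots,T_n$, each $R(T_j\wedge\nu)+1$ is an average of $n$ independent variables with mean one and values in $[0,1/\delta]$. Lemma 1 with $b=1/\delta$, applied conditionally, and a union bound over $j$ give

$$
\mathrm{pr}(\rho>\delta x/10)\le2n\exp(-n\delta^4x^2/50). \tag{A4}
$$

Each subject enters $n-1$ of the $\binom n2$ summands of $\tilde\tau_k$, and each summand lies in $[0,\delta^{-2}]$. Lemma 1 with $b=2/\delta^2$ gives

$$
\mathrm{pr}(|\tilde\tau_k-\tau_k^*|>x/5)\le2\exp(-n\delta^4x^2/50). \tag{A5}
$$

Outside the event in (A4) and the events in (A5) for $k\in\mathcal B$, Lemma 2 gives $|\hat\tau_k-\tau_k^*|\le4x/5+x/5=x$ for all $k\in\mathcal B$. Adding the probabilities of these events proves the theorem. ∎

*Proof of Corollary 1.* It suffices to prove the statements for $\tau_k^*$, which equals $\tau_k$ under (2). Since $2(n+|\mathcal B|)\le|\mathcal B|(4+2.5n)$, the bound in Theorem 1 at $x=cn^{-\kappa}$ is at most $|\mathcal B|\epsilon_n$ whenever $c_2=c_4\le\delta^4c^2/50$. Taking $\mathcal B=\{1,\ldots,p\}$ and $c=c_6$ gives (3).

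Statement (4) is trivial if $s=0$. Otherwise take $\mathcal B=\mathcal M_\star$ and $c=c_0/2$. With probability at least $1-s\epsilon_n$, every $k\in\mathcal M_\star$ then satisfies

$$
|\hat\tau_k|\ge|\tau_k^*|-c_0n^{-\kappa}/2\ge c_0n^{-\kappa}/2\ge\gamma_n. \qquad ∎
$$

### Verification of the statements about the unbiasedness identity

*Proof of Proposition 1.* For (i), note that

$$
\Delta_2I(V_1>V_2)=I(T_1>T_2)\,I(C_2\ge T_2)\,I(C_1>T_2).
$$

Integrating out $C_1$ and $C_2$ gives $\tau_k^*+1/4=E\{I(X_{k1}>X_{k2},T_1>T_2)\theta(T_2)\}$, which is the stated formula. If $\mathrm{pr}(T>\nu)=\mathrm{pr}(T=C)=0$, then almost surely $T_2\le\nu$ and $T_2$ is not an atom of $C$, so $\theta(T_2)=1$.

For (ii), inequality (3) implies that $\hat\tau_k\to\tau_k$ in probability, whereas Theorem 1 implies that $\hat\tau_k\to\tau_k^*$ in probability. The two limits must agree.

For (iii), let $p=1$, let $X=T$ be uniform on $(0,1)$, and let $C$ equal the constant $\nu=1-2^{-1/2}$. Then $\mathcal M_\star=\{1\}$ and $\tau_1=1/4$, so Conditions A and B hold with $\delta=1$ and $c_0=1/4$. By (i), $\tau_1^*=1/4-(1-\nu)^2/2=0$. Theorem 1 now shows that $\mathrm{pr}(|\hat\tau_1|\ge cn^{-\kappa})\to0$ for every $c>0$. Hence the left side of (3) tends to one and the left side of (4) tends to zero, while $\epsilon_n\to0$. ∎
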